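# The Test–Contact Trade-off of Source Detection on Gaussian Random Networks in the Plane

Claude

*Autonomous unpublished manuscript*

## 1 Main Body

### 1.1 Problem Formulation

Consider a population that is scattered over the plane and has only local contacts. Let $l$ be a large integer, let $\Lambda=\ln l$, and write $\phi_H(z)=(2\pi H)^{-1}e^{-|z|^2/(2H)}$. The vertices of the graph $G$ are the origin $o$ and the points of a Poisson process of intensity $M$. Two vertices $u,w$ are adjacent, independently of all other pairs, with probability
$$q(u-w)=\frac kM\,\phi_1(u-w).$$
The unit of length is thus the range of a contact, $M$ is the population density, and $k$ is the mean degree. We denote the neighbors of $u$ by $N(u)$ and Euclidean distance by $|u-w|$. Throughout, we assume
$$k=\Lambda^a,\qquad k\le M\le l^b,\qquad\text{for fixed } a\ge500,\ b>0. \tag{1}$$

The source $s$ is a uniformly random vertex with $l\le|s|\le2l$. It starts a susceptible-infected (SI) epidemic at time $0$, with a fixed transmission probability $\beta\in(0,1]$ per edge and time step. Equivalently, the edges carry independent geometric delays in $\{1,2,\dots\}$, and the infection time $t_v$ is the smallest total delay of a path from $s$ to $v$. Fixing one such path for each $v$, we call its earlier vertices the *ancestors* of $v$. Every vertex other than $o$ is *hidden* independently with a fixed probability $p\in(0,1)$, and is *visible* otherwise.

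We use the queries of [1, 2]. An algorithm knows the parameters, the vertex $o$ and the time $t_o$. It never sees positions, and it knows vertices only by independent uniform names in $[0,1]$.

- A *contact query* at $v$ returns $N(v)$ and costs $c_{cont}$.
- A *test query* at $v$ returns $t_v$ if $v$ is visible and "unknown" otherwise. It costs $c_{test}\ge c_{cont}$.

A vertex is *seen* if it is $o$ or was returned by a contact query. Only seen vertices can be queried or output. The algorithm succeeds if it outputs $s$.

Shamsaie, Salehkaleybar and Thiran [1] ask how to minimize $c_{cont}n_{cont}+c_{test}n_{test}$ for arbitrary prices, where $n_{cont}$ and $n_{test}$ count the two kinds of queries. They propose random walks as a way of exchanging tests for contacts. We answer their question for the network above. Under (1), the smallest cost of succeeding with probability $1-o(1)$ is, up to a factor $l^{o(1)}$,
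$$\Phi=c_{test}+l\cdot\min\left\{\sqrt{c_{cont}\,c_{test}},\ \ c_{cont}\sqrt M\right\}. \tag{2}$$
In terms of budgets, with about $T\le l$ tests the number of contact queries needed is about $l\min\{l/T,\sqrt M\}$. Random walks attain the first term of the minimum, and the lower bound shows that no use of the cycles of $G$ does better in that regime. A different algorithm attains the second term with only $l^{o(1)}$ tests.

### 1.2 Proposed Method

Both algorithms have the outer loop of Algorithm 1. They differ in the routine COVER$(v,r)$, which uses contact queries to find vertices spread over the disc of radius $r$ around $v$. Let $g=\lceil8\ln\Lambda/\ln(1/p)\rceil$.

**Algorithm 1** Search with scale $r_0$

```
v ← o
while t_v ≥ Λ^7 do
    r ← min(r_0, t_v)
    U ← COVER(v, r), and test all of U
    v ← the latest visible w ∈ U with t_w ≤ t_v − r/(2Λ)
end while
repeat
    test all vertices within g hops of v
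    v ← the latest visible one with time less than t_v, if there is one
until v is unchanged
test all vertices within g + 1 hops of v
return a common neighbor of those whose time is 1
```

Ties are broken by name. The algorithm gives up if a step cannot be carried out or if it would exceed the query bounds stated below. Moving to the *latest* admissible vertex makes the move independent of whether earlier vertices are hidden.

**Random walks.** The first version of COVER is a variant of the step of Random Walk Search (RWS) in [1]. It queries $v$. Then, from each neighbor of $v$ other than $o$ in turn, it runs a walk of $r^2$ steps. A step queries the current vertex and moves to a uniformly random neighbor, other than $o$, that has not been seen before in this call. A walk that gets stuck is discarded, and $U$ is the set of endpoints of the others.

**Beams.** The second version works like a land survey. Collisions between short random walks measure the distance between nearby vertices. From these measurements it builds long, almost straight lines of vertices, which we call *beams*. Short beams serve as measuring rods that keep longer beams straight. The construction is in Section 1.3.3.

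### 1.3 Theoretical Results

All statements assume (1) and that $l$ is large. A probability is *negligible* if it is $l^{-\omega(1)}$. We write $F$ for a quantity of size $\exp(O((\ln\ln l)^2))$.

We take union bounds over vertices by the Mecke equation [10]: the expected number of Poisson points with a given property is $M\int P(\text{an added point at }x\text{ has it})\,dx$. Hence a property that fails with negligible probability at each point holds, with probability $1-o(1)$, at all vertices within distance $l^4$ of the origin. The same is true for pairs of vertices. Every vertex used below lies within distance $O(l^3)$ of the origin, and "all vertices" refers to those.

#### 1.3.1 Properties of the network

**Lemma 1.** With probability $1-o(1)$, the following hold for all vertices $u\ne u'$.

(a) $\big||N(u)|-k\big|\le k^{2/3}$ and $|N(u)\cap N(u')|\le k/3$. The vertex $u$ has a visible neighbor, and its edges have length at most $\Lambda$ and delay at most $\Lambda^2$.

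(b) The displacement from $u$ to a uniform neighbor can be coupled with a standard planar Gaussian so that their expected distance is at most $k^{-1/10}$. Every point within distance $3$ of $u$ is within $k^{-1/10}$ of a neighbor of $u$.

(c) On the vertices within distance $l^4$ of the origin, let $A$ be the adjacency matrix and let $\bar A_{uw}=q(u-w)$. The row sums of $\bar A$ are at most $2k$, and $\|A-\bar A\|\le k^{2/3}$.

*Proof.* Apart from $o$, the neighbors of $u$ form a Poisson process of intensity $k\phi_1(\cdot-u)$. The number of common neighbors is Poisson with mean at most $k/(2\pi)$. Part (a) follows from Poisson, Gaussian and geometric tail bounds.

For (b), cover the disc of radius $\Lambda$ around $u$ by $O(\Lambda^2k^{1/4})$ squares of side $k^{-1/8}$. Except with negligible probability, the number of neighbors in each square is within $\Lambda\sqrt k$ of its mean. Coupling square by square gives expected distance $O(k^{-1/8}+\Lambda^4k^{-1/4})$. A square within distance $3$ of $u$ has mean count $\Omega(k^{3/4})$, so it is not empty.

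For (c), the row sums obey a Chernoff bound. The matrix Bernstein inequality [9] states that independent, centered, symmetric $n\times n$ matrices with $\|X_i\|\le1$ and $\|\sum EX_i^2\|\le\sigma^2$ satisfy
$$P\Big(\Big\|\sum X_i\Big\|\ge t\Big)\le2n\,e^{-t^2/(2\sigma^2+2t/3)}.$$
Given the positions, apply it with one matrix for each pair of vertices, $\sigma^2=2k$ and $t=k^{2/3}-1$. The diagonal of $\bar A$ contributes at most $1$. ∎

Next we measure short distances by counting collisions of walks, a device of Goldreich and Ron [5]. Let $\eta=\Lambda^{-20}$, $h=\lceil\Lambda^2\rceil$ and $H=2h+1$.

**Lemma 2.** There is a procedure, called *marking* a vertex, that takes $O(k\Lambda^4\sqrt M)$ contact queries and has the following property with probability $1-o(1)$. For any two marked vertices $u\ne v$ we can compute, with no further queries, a *reading* within $\eta$ of $\min\{|u-v|,10\}$. Moreover, all vertices $u,v$ satisfy
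$$|t_u-t_v|\le\Lambda^2|u-v|+\Lambda^5. \tag{3}$$

*Proof.* Assume the conclusions of Lemma 1. Let $\mu_t^u$ be the law of simple random walk from $u$ after $t$ steps. By (a) and (c),
$$\|\mu_{t+1}^u-\mu_t^u\bar A/k\|_2\le5k^{-1/3}\|\mu_t^u\|_2. \tag{4}$$
The entries of $\mu_t^u\bar A/k$ are at most $1/(2\pi M)$ and sum to at most $2$, so its norm is at most $M^{-1/2}$. Iterating (4) gives $\|\mu_t^u\|_2\le2M^{-1/2}$ for $t\in\{h,h+1\}$.

Let $X\sim\mu_h^u$ and $Y\sim\mu_h^v$ be independent. By (4), $M\langle\mu_{h+1}^u,\mu_h^v\rangle=E\phi_1(X-Y)+O(k^{-1/3})$. Couple each step of the two walks with a Gaussian by (b). Since $\phi_1$ is $1$-Lipschitz,
$$M\langle\mu_{h+1}^u,\mu_h^v\rangle=\phi_H(u-v)+O(\Lambda^{-48}). \tag{5}$$

To mark $u$, draw $h$ independent batches. Each consists of $n=\lceil k\sqrt M\rceil$ samples from $\mu_h^u$ and $n$ samples from $\mu_{h+1}^u$. Let $Z$ count the equal pairs between one batch of samples from $\mu=\mu_{h+1}^u$ and one from $\nu=\mu_h^v$. Then $EZ=n^2\langle\mu,\nu\rangle$ and
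$$\operatorname{Var}Z\le n^2\langle\mu,\nu\rangle+n^3\sum_w\big(\mu_w^2\nu_w+\mu_w\nu_w^2\big)\le\frac{4n^2}M+\frac{16n^3}{M^{3/2}}.$$
Thus $MZ/n^2$ has variance at most $20/k$. By Chebyshev's and Chernoff's inequalities, its median over the batches is within $k^{-1/3}$ of the left side of (5), except with negligible probability. We may regard the samples of every vertex as drawn in advance, so this holds for all pairs at once.

On $|z|\le10$, the derivative of $\phi_H$ with respect to $|z|^2$ has size $\Theta(\Lambda^{-4})$. Clipping the estimate to the range of $\phi_H$ on this disc and inverting therefore gives $\min\{|u-v|,10\}$ with error $O(\Lambda^{-22})$.

If $|u-v|\le3$, then (5) is positive, so $u$ and $v$ are at most $H$ hops apart. If $|u-v|>3$, then by (b) some neighbor of $u$ is closer to $v$ by at least $2$. Hence $u$ and $v$ are at most $|u-v|+H$ hops apart, and (a) gives (3). ∎

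In particular $t_o\le3l\Lambda^2$, and every vertex with $t_v\le t_o$ is within distance $3l\Lambda^3$ of $s$. We say that $U$ *covers* $(v,r)$ if every point within distance $r$ of $v$ is within $r/\Lambda^4$ of a visible vertex of $U$.

**Lemma 3.** Assume the conclusions of Lemmas 1 and 2. If $\Lambda^7\le r\le t_v\le t_o$ and $U$ covers $(v,r)$, then some visible $w\in U$ has $t_w\le t_v-r/(2\Lambda)$.

*Proof.* Follow the ancestors of $v$ for $\lfloor r/\Lambda\rfloor$ edges, or until $s$ is reached. The resulting vertex $z$ has $|z-v|\le r$ and $t_z\le t_v-\lfloor r/\Lambda\rfloor$. Take a visible $w\in U$ within $r/\Lambda^4$ of $z$. By (3), $t_w\le t_z+r/\Lambda^2+\Lambda^5$, which suffices because $r\ge\Lambda^7$. ∎

**Lemma 4.** Suppose that COVER uses no test results. Outside an event of probability $o(1)$, if the first loop of Algorithm 1 is completed, then the remaining lines return $s$ after at most $F$ queries.

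*Proof.* Condition on $G$, $s$, the delays and the random bits of the algorithm. By the selection rule, the event that $w$ ever becomes the current vertex depends only on the visibility of vertices with time at least $t_w$. It is therefore independent of the visibility of the ancestors of $w$. At most $\Lambda^7+1$ current vertices have time below $\Lambda^7$. The probability that one of them has $g$ ancestors, and that its $g$ nearest ancestors are all hidden, is thus at most $(\Lambda^7+1)p^g=o(1)$.

Outside this event, the second loop stops within $g$ hops of $s$. The last round of tests then finds every visible vertex of time $1$, and $s$ is a common neighbor of these. By Lemma 1(a), any other vertex is non-adjacent to at least $k/2$ neighbors of $s$. Given $G$ and $s$, each of those is visible with time $1$ independently with probability at least $\beta(1-p)$. A union bound shows that $s$ is the only common neighbor, except with negligible probability.

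The number of queries is $O(\Lambda^7(2k)^{g+2})\le F$. ∎

We also need a way to generate $G$ while it is being explored. Given the positions and edges found by adaptive contact queries, the marking theorem [10] shows that the unseen vertices form a Poisson process of intensity $M\prod_u(1-q(\cdot-u))$, where $u$ ranges over the queried vertices. A contact query at a new vertex $x$ can therefore be generated as follows.

- **(E1)** For each seen, unqueried $w\ne x$, toss a coin with success probability $q(w-x)$. A success makes $w$ a neighbor of $x$.
- **(E2)** Draw a Poisson$(k)$ number of *candidates*, each at $x$ plus an independent standard Gaussian. For each candidate $y$ and each previously queried $u$, toss a coin with success probability $q(y-u)$. The candidates whose coins all fail are the newly seen neighbors of $x$. The others are discarded.

#### 1.3.2 Search with random walks

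**Theorem 1.** Let $r_0$ be an integer with $\Lambda^7\le r_0\le\min\{l,\sqrt{M/k^3}\}$. With random walks, Algorithm 1 succeeds with probability $1-o(1)$, using
$$n_{test}=O(k\Lambda^3\,l/r_0)+F,\qquad n_{cont}=O(k\Lambda^3\,l\,r_0)+F.$$

*Proof.* Give each pair $(v,r)$ its own random bits, where $\Lambda^7\le r\le r_0$. We show that a call fails to cover $(v,r)$ with negligible probability. Add a vertex $v$ at a fixed position and expose its neighbors. We may assume that they number between $k/2$ and $2k$ and lie within distance $\Lambda$ of $v$.

Put $c=r^2$, and consider one walk, conditionally on the earlier ones. Let $Y_0$ be its starting point and let $Y_0,\dots,Y_c$ be a walk with standard Gaussian steps. In the $i$-th query, use $Y_i$ as the first candidate in (E2). The candidates are exchangeable, so we may let the walk move to the first one that is retained. The walk then follows $Y_0,\dots,Y_c$ unless some query has no candidates or some $Y_i$ is discarded.

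For a fixed point $u$ we have $Eq(Y_i-u)\le k/(Mi)$, and for $j<i$ we have $Eq(Y_i-Y_j)\le k/(M(i-j))$. At most $2kc+1$ vertices were queried before this walk. The coupling therefore fails with probability at most
$$ce^{-k}+(2kc+1+c)\frac kM(1+\ln c)=O(\Lambda/k),$$
where we used $c\le\min\{l^2,M/k^3\}$.

Fix a disc of radius $r/(2\Lambda^4)$ whose center is within $r$ of $v$. The point $Y_c$ lies in it with probability $\Omega(\Lambda^{-8})$, which is much larger than $\Lambda/k$. The endpoint is a new vertex, so it is visible independently with probability $1-p$. Hence the probability that no walk ends at a visible vertex of this disc is $\exp(-\Omega(k\Lambda^{-8}))$. A union bound over $O(\Lambda^8)$ such discs proves the claim.

With probability $1-o(1)$, all pairs $(v,r)$ are therefore covered. By Lemma 3 there are $O(\Lambda t_o/r_0)$ rounds with $r=r_0$ and $O(\Lambda^2)$ rounds with $r=t_v$. Each round makes at most $2k$ tests and $2kr_0^2+1$ contact queries. Lemma 4 completes the proof. ∎

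The earlier guarantees in this query model are for trees and tree approximations. There, the LS algorithm of [2] succeeds with a probability that decays exponentially in the length of the transmission path. The success bound for RWS in [1] also decays exponentially, at a smaller rate, and its bound on tests is at least linear in that length. In our network, the large degree and the many routes to the source allow a success probability of $1-o(1)$ for every $p<1$, even when $s$ is hidden.

#### 1.3.3 Search with beams

Assume the conclusions of Lemmas 1 and 2, and identify the plane with $\mathbb C$. Set $\varepsilon=\Lambda^{-10}$ and $\theta=\Lambda^{-6}$, so that $\theta^2\le\varepsilon$.

A *frame* is a triple $(u,u',u'')$ of marked vertices such that, with $\psi=\arg(u'-u)$, the vectors $u'-u$ and $u''-u$ are within $1/10$ of $e^{\mathrm i\psi}$ and $\mathrm ie^{\mathrm i\psi}$. We call $u$ its *base* and $\psi$ its *heading*. The algorithm does not know $\psi$.

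To obtain a first frame at $v$, mark $v$ and its neighbors and choose a triangle $(v,u',u'')$ whose readings are within $2\eta$ of $1,1,\sqrt2$. Such a triangle exists by Lemma 1(b). If its orientation is negative, we reflect the plane in the analysis.

Given a frame and a marked vertex $w$ whose reading from $u$ is at most $4$, the law of cosines gives $(w-u)e^{-\mathrm i\psi}$ with error $O(\eta)$. After marking $N(u)$, we can therefore select, for any $|z|\le2$, a vertex at $u+ze^{\mathrm i\psi}+O(\eta)$. This gives two *operations* that create a new frame.

- A *step* selects $z=1,2,1+\mathrm i$. The base moves by $e^{\mathrm i\psi}+O(\eta)$ and the heading changes by $O(\eta)$.
- A *turn by $\alpha$* keeps $u$ and selects $z=e^{\mathrm i\alpha},\mathrm ie^{\mathrm i\alpha}$. The heading changes by $\alpha+O(\eta)$.

Each new frame is within $O(\eta)$ of a perfect one, so its shape does not deteriorate. An operation takes $\sqrt M\,\Lambda^{O(1)}$ contact queries. The heading does drift, and the next lemma controls this drift. Let $m=\lceil\Lambda\rceil$ and $n_j=\lceil\Lambda^{10}\rceil m^j$.

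**Lemma 5.** There is an absolute constant $K$ with the following property for every $j$ with $n_j\le l^{3/2}$. From a frame with heading $\psi$, at most $11^jn_j$ operations produce a *$j$-beam*. It consists of a polygonal line of $n_j$ steps starting at the base, a final frame at its end with heading $\psi'$, and two numbers $\alpha,\omega$. If $\chi$ is the direction of the chord from its first to its last vertex, then:

(i) Every step has length $1+O(\eta)$. The direction of every step, and $\psi'$, are within $\theta_j=3K(j+1)^2m\varepsilon$ of $\psi$.

(ii) $\alpha$ and $\omega$ are within $e_j=K(j+1)m\varepsilon$ of $\chi-\psi$ and $\psi'-\chi$, respectively.

*Proof.* Since $j\le\Lambda$, we have $\theta_j\le\theta$ for large $l$. The implicit constants below use only this bound and do not depend on $K$ or $j$. Note that $t$ consecutive steps whose directions are within $O(\theta)$ of a fixed direction advance by
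$$t(1+O(\eta+\theta^2))=t(1+O(\varepsilon)) \tag{6}$$
along that direction, and by $O(\theta t)$ across it.

For $j=0$, take $n_0$ steps and report $\alpha=\omega=0$. The total drift is $O(n_0\eta)=O(\varepsilon)$. Now assume the lemma for $j$, write $n=n_j$, and rotate the plane so that $\psi=0$.

*Measuring a bend.* Suppose that two consecutive $j$-beams run from $P$ to $Q$ and from $Q$ to $R$, and that all their steps and end frames have directions within $\theta$ of $0$. We measure the difference of their chord directions with error $O(\varepsilon)$, using nine more $j$-beams.

Put $Q$ at $0$, so that $P=-n+O(\theta n)$ and $R=n+O(\theta n)$. Turn by $\pi/2$ at $Q$ and run a beam to a vertex $D=\mathrm in+O(\theta n)$. By (6), the lengths $|P-Q|$, $|Q-R|$ and $|Q-D|$ are all $n(1+O(\varepsilon))$.

To measure $|P-D|$, run two consecutive beams from $P$ in the nominal direction $\pi/4$. From $D$, run one beam in each of the nominal directions $3\pi/4$ and $-\pi/4$. The two resulting lines follow, up to $O(\theta n)$, two perpendicular segments that cross at $\mathrm in$, at distance $\Omega(n)$ from their ends. So the lines cross. Hence we can find a vertex $y$ of the first line and a vertex $y'$ of the second whose reading is at most $3$, and then $|y-y'|\le4$. Let $y$ be $t$ steps from $P$.

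Both $D-P$ and $y-P$ have component $O(\theta n)$ across the direction $\pi/4$. Therefore $y'$ is $O(\theta n+1)$ steps from $D$, and the component of $y'-D$ along the direction $\pi/4$ is $O(\theta^2n+1)$. Together with (6) and $n\ge1/\varepsilon$, this gives
$$|P-D|=t+O(\varepsilon n+\theta^2n+1)=t+O(\varepsilon n).$$

We measure $|R-D|$ symmetrically. The angles $\angle PQD$ and $\angle DQR$ are close to $\pi/2$, so the law of cosines gives both with error $O(\varepsilon)$. The chord direction of $QR$ minus that of $PQ$ equals $\pi-\angle PQD-\angle DQR$.

*Building a $(j+1)$-beam.* We run $m$ consecutive $j$-beams. Let the $i$-th have chord direction $\chi_i$ and reported numbers $\alpha_i,\omega_i$. We maintain estimates $\gamma_i$ of $\chi_i$. Set $\gamma_1=\alpha_1$, and obtain $\gamma_{i+1}$ by adding the measured bend to $\gamma_i$. Then
$$\gamma_i-\chi_i=(\alpha_1-\chi_1)+O(m\varepsilon),\qquad|\alpha_1-\chi_1|\le e_j. \tag{7}$$

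Before starting beam $i+1$, turn by $-(\gamma_i+\omega_i)$. By (7) and (ii), its initial heading has size at most $2e_j+O(m\varepsilon)$. All its directions thus have size at most $\theta_j+2e_j+Km\varepsilon\le\theta_{j+1}$, if $K$ is large enough. By induction on $i$, this justifies each measurement and proves (i).

The chords have length $n(1+O(\varepsilon))$ and $|\chi_i|\le\theta$. Hence $\chi$ is the mean of the $\chi_i$, up to $O(\varepsilon)$. Report
$$\alpha=\frac1m\sum_i\gamma_i,\qquad\omega=\omega_m+\gamma_m-\alpha.$$
By (7), the error of $\alpha$ is at most $e_j+O(m\varepsilon)$. In $\gamma_m-\alpha$ the common term $\alpha_1-\chi_1$ cancels, so the error of $\omega$ is also at most $e_j+O(m\varepsilon)$. This proves (ii).

We used at most $10m$ $j$-beams and $O(m)$ further turns, so the number of operations grows by a factor of at most $11m$. ∎

We can now define COVER$(v,r)$ with beams. Take the least $j$ with $n_j\ge r$. From a frame at $v$, run $j$-beams in $\lceil\Lambda^5\rceil$ equally spaced directions. Among the first $r$ steps of each, select every $\lfloor r/\Lambda^5\rfloor$-th vertex. Let $U$ consist of all neighbors of the selected vertices.

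**Theorem 2.** With beams and $r_0=\infty$, Algorithm 1 succeeds with probability $1-o(1)$, using
$$n_{test}\le F,\qquad n_{cont}\le l\sqrt M\,\exp\!\big(O(\ln l/\ln\ln l)\big).$$

*Proof.* By Lemma 5(i) and Lemma 1(a), every point within $r$ of $v$ is within $O(r/\Lambda^5+\theta r+\Lambda)$ of a visible vertex of $U$. So $U$ covers $(v,r)$. By Lemma 3 with $r=t_v$, there are $O(\Lambda^2)$ rounds, and each makes $O(k\Lambda^{10})$ tests.

Since $r\le3l\Lambda^2$, we have $n_j\le l\Lambda^{O(1)}$ and $j=O(\Lambda/\ln\Lambda)$. A round thus takes $11^jl\sqrt M\,\Lambda^{O(1)}$ contact queries. Lemma 4 completes the proof. ∎

Very small numbers of adaptive queries were known to suffice when the graph is given. The bounds are $O(\log\log n)$ time queries on the $n$-vertex path with Gaussian delays [3], and $O(\log n)$ direction queries on any $n$-vertex graph [4]. Dani, Díaz, Hayes and Moore [6] reconstruct random geometric graphs from common neighbors and triangulation, with the whole adjacency matrix as input. Theorem 2 instead queries only $l^{1+o(1)}\sqrt M$ vertices, while the region within reach of the source has order $l^2M$.

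#### 1.3.4 A lower bound for all algorithms

An algorithm learns about positions from the edges it finds and from those it fails to find. We will see that, given this information, the positions form a Gaussian free field with a weak repulsion between vertices. We bound how far such a field can stretch, whatever the explored graph is. Let $L=1+\log_2N$.

**Lemma 6.** Take at most $N$ points $g_u\in[0,\rho]$, with repetitions allowed, and let $n\ge1$. There is a finite union of intervals $Z\subseteq[0,\rho]$ of length $|Z|\le NL/n$ with the following property. If $d_{uw}$ is the length of the part of the interval between $g_u$ and $g_w$ that lies outside $Z$, then
$$\sum_{\{u,w\}:\,d_{uw}>0}\frac1{d_{uw}}\le4nNL^2.$$

*Proof.* Begin with $Z=\emptyset$ and with each point as its own cluster. The *mass* of a cluster is its number of points. Suppose that two clusters of masses $m_1,m_2$ are at $d$-distance less than $\min\{m_1,m_2\}/n$. Add the interval between them to $Z$, and merge them together with all clusters in between. Repeat as long as possible.

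At each merger, charge $1/n$ to every point of the lighter of the two clusters. This pays for the added length. The mass of the cluster of a charged point at least doubles, so $|Z|\le N\log_2N/n$.

At the end, $d$ vanishes inside clusters and is additive along the line. Fix a cluster $C$, and consider the other clusters whose mass lies in $[2^j,2^{j+1})$ and does not exceed that of $C$. On either side of $C$, the $t$-th of them is at $d$-distance at least $t2^j/n$ from $C$. The sum of mass divided by distance over these clusters is at most $2\sum_{t\le N}2n/t\le4nL$. There are at most $L$ values of $j$. Multiply by the mass of $C$ and sum over $C$. ∎

**Lemma 7.** Let $S$ be a connected graph with at most $N$ vertices and root $o$. Let $\mathcal F$ be any set of pairs of its vertices, and let $0\le\delta\le1/2$. Let positions $x_u\in\mathbb R^2$, with $x_o=0$, have a law $\nu$ with density proportional to
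$$\prod_{uw\in E(S)}e^{-|x_u-x_w|^2/2}\ \prod_{uw\in\mathcal F}\Big(1-\delta e^{-|x_u-x_w|^2/2}\Big). \tag{8}$$
If $R^2\ge256\,\delta N^2L^5$, then every vertex $v$ satisfies
$$\nu(|x_v|\ge R)\le2L\exp\Big(-\frac{R^2}{32NL^3}\Big).$$

*Proof.* We call the law given by the first product alone the *free law*. Under it, the two coordinates are independent centered Gaussian vectors. Their covariance $\Gamma$ is the inverse of the Laplacian of $S$ grounded at $o$.

*Reduction to a line.* For $v\ne o$, let $g_u=\Gamma(v,u)$ be the potential of the unit current from $v$ to $o$. Then $0=g_o\le g_u\le g_v=:\rho$. The effective resistance $\rho$ is at most $N$. For almost every $t\in(0,\rho)$, the edges whose potentials straddle $t$ carry total current $1$. By Cauchy–Schwarz on each edge, every piecewise linear $B$ therefore satisfies
$$\sum_{uw\in E(S)}\big(B(g_u)-B(g_w)\big)^2\le\int_0^\rho B'(t)^2\,dt. \tag{9}$$

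Given real numbers $c_u$, take $B(t)=\sum_uc_u\min\{t,g_u\}$, and let $V=\sum_{u,w}c_uc_w\min\{g_u,g_w\}$. Then $V=\int B'^2=\sum_uc_uB(g_u)$. Cauchy–Schwarz for the Laplacian form and (9) give $V\le(c^\top\Gamma c)^{1/2}V^{1/2}$. So the matrix $\Gamma(u,w)-\min\{g_u,g_w\}$ is positive semidefinite.

Under the free law we can thus write
$$x_u=W(g_u)+y_u,$$
where $W$ is a standard planar Brownian motion and $y$ is an independent centered Gaussian field. The variance of $y_v$ is $\Gamma(v,v)-g_v=0$, so $x_v=W(\rho)$. We realize $\nu$ by tilting the joint law of $(W,y)$ with the second product in (8).

*Splitting by density.* Let $I=\lceil\log_2N\rceil$. For $0\le i<I$, let $Z_i$ be the set from Lemma 6 with $n=2^i$, and let $Z_I=\emptyset$. Write $d^{(i)}$ for the corresponding distances. For all $i\le I$,
$$\sum_{d^{(i)}_{uw}>0}\frac1{1+d^{(i)}_{uw}}\le4\cdot2^iNL^2. \tag{10}$$
For $i=I$ this holds because there are at most $N^2$ pairs.

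Let $D_i$ be the set of $t\in[0,\rho]$ for which $i$ is the least index with $t\notin Z_i$. These sets partition $[0,\rho]$. Each $D_i$ is disjoint from $Z_i$, and $D_i\subseteq Z_{i-1}$ for $i\ge1$. Hence $|D_i|\le2NL/2^i$ for all $i$. With $W(D)=\int_DdW$, we have $x_v=\sum_iW(D_i)$, a sum of at most $2L$ terms.

*Bounding one term.* Condition on $y$ and on the increments of $W$ over $Z_i$. The factors of $\mathcal F$ with $d^{(i)}_{uw}=0$ are now constants. Let $\Pi\le1$ be the product of the remaining factors.

Under the conditional free law, $x_u-x_w$ is Gaussian with covariance $d^{(i)}_{uw}$ times the identity and some mean. Hence $Ee^{-|x_u-x_w|^2/2}\le1/(1+d^{(i)}_{uw})$. By Jensen's inequality, the bound $\ln(1-z)\ge-2z$ on $[0,1/2]$, and (10),
$$E\Pi\ge\exp(-8\delta2^iNL^2).$$
The conditional law under $\nu$ has density $\Pi/E\Pi$ with respect to the conditional free law. Under the latter, $W(D_i)$ is a centered Gaussian with variance $|D_i|$ in each coordinate. Therefore
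$$\nu\Big(|W(D_i)|\ge\frac R{2L}\Big)\le\exp\Big(2^i\Big[8\delta NL^2-\frac{R^2}{16NL^3}\Big]\Big)\le\exp\Big(-\frac{R^2}{32NL^3}\Big).$$
A union bound over $i$ finishes the proof. ∎

Comparing a Gaussian tail with a Jensen bound on the normalizing constant is a standard method for self-repelling polymers and manifolds; see Mueller and Neuman [7]. Related Brownian descriptions of the free field in terms of resistance appear in Lupu and Werner [8]. The splitting by density is what makes the estimate hold for every $S$, including graphs that combine long paths with dense clusters.

**Theorem 3.** Let $1\le T\le l$. Any randomized adaptive algorithm that makes at most $T$ tests and at most
$$Q=k^{-2}\,l\,\min\{l/T,\sqrt M\}$$
contact queries succeeds with probability $o(1)$.

*Proof.* To succeed, the algorithm must see a vertex at distance at least $l$ from $o$. If $Q<l/\Lambda$, Lemma 1(a) rules this out. So assume $Q\ge l/\Lambda$, which implies $T\le l\Lambda/k^2$. Fix the random bits of the algorithm.

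*Algorithms without tests.* First consider an algorithm that makes at most $Q$ contact queries and receives no infection times. Generate its exploration by (E1) and (E2). The *record* lists the numbers of candidates, their names and the outcomes of all coins. It determines every choice of the algorithm.

Form a graph $S$ on $o$ and all candidates, including the discarded ones. Join each candidate to the vertex whose query produced it, and join each pair whose coin succeeded. Let $\mathcal F$ consist of the pairs whose coin failed. No pair is treated twice, and $S$ is connected.

The numbers of candidates have a law that does not involve the positions. Each edge of $S$ contributes a constant multiple of $e^{-|x_u-x_w|^2/2}$ to the joint density of record and positions. Each pair of $\mathcal F$ contributes $1-q(x_u-x_w)$. Given the record, the positions therefore have exactly the law (8), with $\delta=k/(2\pi M)$.

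Let $N=\lceil2kQ\rceil+1$, so that $L=O(\Lambda)$. The graph $S$ has more than $N$ vertices with probability at most $e^{-kQ/3}$. Since $Q\le l\sqrt M/k^2$, we have $\delta N^2L^5=O(l^2\Lambda^5/k)$, so Lemma 7 applies with $R=l$. The probability of seeing a vertex at distance at least $l$ is thus at most
$$e^{-kQ/3}+2NL\exp\Big(-\frac{l^2}{32NL^3}\Big)\le e^{-\Lambda^2T}. \tag{11}$$
Here we used $kQ\ge k^3T/\Lambda^2$ for the first term. For the second, $Q\le l^2/(Tk^2)$ gives $l^2/(NL^3)=\Omega(kT/\Lambda^3)$.

*Adding tests.* Assume the conclusions of Lemmas 1 and 2. Every seen vertex is within $l^2\Lambda$ of $o$, so by (3) its infection time is at most $l^3$. There are then at most $(l^3+2)^{T+1}\le e^{8\Lambda T}$ possibilities for the sequence consisting of $t_o$ and the test answers.

Feeding a fixed sequence to the algorithm, and stopping it at its budget, gives an algorithm of the kind just considered. The actual run coincides with one of these runs. By (11), the success probability is at most $e^{8\Lambda T-\Lambda^2T}+o(1)=o(1)$. ∎

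The proof uses only that each test answer has $O(\log l)$ bits. The theorem therefore remains true if a test may answer any question about the network and the epidemic with that many bits.

#### 1.3.5 The optimal cost

**Theorem 4.** Assume (1). Let $c_{test}\ge c_{cont}>0$ be arbitrary prices, which may depend on $l$, and let $\Phi$ be given by (2). Some algorithm succeeds with probability $1-o(1)$ at a cost of at most $l^{o(1)}\Phi$. Every algorithm whose cost is always at most $\Phi/(2k^2)$ succeeds with probability $o(1)$.

*Proof.* Normalize $c_{cont}=1$ and $c_{test}=\lambda$. Then $\Phi=\lambda+\Psi$, where $\Psi=l\min\{\sqrt\lambda,\sqrt M\}$.

For the upper bound, let $r_0=\lceil\max\{\Lambda^7,\min\{l,\sqrt\lambda\}\}\rceil$. If $r_0\le\sqrt{M/k^3}$, Theorem 1 gives cost $l^{o(1)}(lr_0+\lambda l/r_0)$. When $\lambda\le l^2$ this is $l^{o(1)}l\sqrt\lambda$, and in that case $\lambda\le M$. When $\lambda>l^2$ it is $l^{o(1)}\lambda$. If instead $r_0>\sqrt{M/k^3}$, then $\sqrt M\le l^{o(1)}\sqrt\lambda$, and Theorem 2 gives cost $l^{o(1)}(l\sqrt M+\lambda)\le l^{o(1)}\Phi$.

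For the lower bound, let $X=\Phi/(2k^2)$. If $X\ge\lambda$, then $\Psi\ge\lambda$, and so $X\le\Psi/k^2$. The algorithm then makes at most $T=l/\sqrt\lambda$ tests, where $1\le X/\lambda\le T\le l$. It also makes at most $k^{-2}l\min\{l/T,\sqrt M\}$ contact queries. Theorem 3 applies.

If $X<\lambda$, no test can be afforded. With probability $1-o(1)$, we have $t_o\le3l\Lambda^2$ and there are at least $l^2$ possible sources. For each fixed value supplied in place of $t_o$, the output is independent of $s$ given $G$. The success probability is therefore $O(\Lambda^2/l)+o(1)$. ∎

This settles the choice of walk length raised in [1] for our network. When the price ratio $\lambda$ lies between $4\Lambda^{14}$ and $\min\{l^2,M/k^3\}$, walks of about $\lambda$ steps are optimal among all algorithms, up to a factor $l^{o(1)}$. Once $\lambda$ exceeds $M$, the optimal cost of the contact queries stops growing with $\lambda$, and beams achieve it.

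### 1.4 Limitations

The results are asymptotic, and we report no simulations. The mean degree is polylogarithmic with a large exponent that we have not optimized, and bounded mean degree is not covered. The lower bound relies on the Gaussian contact kernel. The beam construction relies on the crossing of lines in the plane, so the trade-off in higher dimensions remains open. The upper and lower bounds differ by a factor $l^{o(1)}$, and we do not know whether this can be made polylogarithmic for all prices.
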